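\documentclass[sigconf,nonacm]{acmart}

\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Proof for Balancing Flow Time and Active Time: Uniform Jobs with Agreeable Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of minimizing the total flow time of $n$ jobs of equal integer length $p$, with integer release times and agreeable integer deadlines, on one machine that may run at most $k$ synchronized batches of at most $B$ jobs each. The main theorem of Davies, Khuller, and Zhang \cite{DKZ22} solves the case $p=1$ in time $O(B \cdot k \cdot n)$ and space $O(k \cdot n)$. Their proof transforms the instance and then determines, by induction on the budget, exactly when an optimal schedule ends. We give a short proof that needs neither step. Any two schedules that respect the job order and two obvious local rules end within $p$ of each other, so for unit jobs the direct dynamic program reaches at most two states per subproblem. For general $p$, the same argument gives time $O(B \cdot k \cdot n \cdot \min\{p,n\})$, improving their bound of $O(B \cdot k \cdot n^5)$.
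\end{abstract}

\maketitle

\section{Introduction}

A machine that pays for every moment it is running can save energy by processing jobs together. The \emph{active time} model of Chang, Gabow, and Khuller \cite{CGK14} describes this situation: up to $B$ jobs may run at once, and a nearly empty batch costs as much as a full one. However, waiting for a batch to fill delays the jobs that have already arrived. Davies, Khuller, and Zhang \cite{DKZ22} study this trade-off by fixing a budget of batches and minimizing flow time within that budget.

The input consists of positive integers $p$, $B$, and $k$, and jobs $[n]=\{1,\ldots,n\}$ of length $p$. Job $i$ has an integer release time $r_i$ and an integer deadline $d_i$. Throughout, deadlines are \emph{agreeable}, meaning that $r_i<r_j$ implies $d_i\le d_j$. A \emph{schedule} for $[j]$ is a vector $t=(t_1,\ldots,t_j)$ of integer start times, in which the jobs sharing a start time form a \emph{batch}, such that
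\begin{itemize}
\item $r_i\le t_i\le d_i-p$ for every $i\in[j]$,
\item every batch has at most $B$ jobs, and
\item different batches start at least $p$ apart.
\end{itemize}
Its \emph{flow time} is $\sum_i (t_i+p-r_i)$. The instance is \emph{feasible} if some schedule for $[n]$ has at most $k$ batches, and such a schedule of least flow time is \emph{optimal}. The jobs are called \emph{uniform} in general and \emph{unit} when $p=1$.

The difficulty in this problem is congestion. If every batch could start as soon as its own jobs were released, we would only have to cut the list of jobs into at most $k$ pieces, which is a routine dynamic program (DP). But a batch may have to wait for its predecessor, which may itself have waited, so its start time depends on all the earlier cuts. We show that for sensible cuts this dependence is slight: it can change the start time by at most $p$.

\subsection{Related Work}

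Ikura and Gimple \cite{IG86} study feasibility and makespan for uniform jobs with agreeable deadlines on a batch machine, and Webster and Baker \cite{WB95} survey the early work on batching. For uniform jobs with release times, Baptiste \cite{Baptiste00} gives polynomial time DPs for a broad class of objectives. Chang, Gabow, and Khuller \cite{CGK14} minimize the number of batches, and Koehler and Khuller \cite{KK13} minimize it together with the makespan, also treating agreeable instances and batch budgets. More recently, Albers and van der Heijden \cite{AH26} maximize weighted throughput under an active time budget.

The closest work is that of Davies, Khuller, and Zhang \cite{DKZ22}, which contains the only earlier proof of Theorem~\ref{main} that we know. They first modify the release times so that at most $B$ jobs share one, and show that the new instance is equivalent (their Lemma 2.1). They then put the jobs in order (Lemma 2.2), set aside the ``extraneous'' subproblems that have few distinct release times, and prove three claims about optimal solutions (Claims 4--6). An induction on the budget, which compares the optima of different subproblems, shows that in the remaining subproblems the last batch starts exactly at the last modified release time (Lemma 2.3). This justifies their recurrence. The argument is specific to unit jobs, and uniform jobs are handled by a second DP that tries $O(n^2)$ start times for each batch.

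Several of our ingredients are known. The swap that puts jobs in order appears in \cite{Baptiste00,DKZ22}, and starting batches early and filling them are standard dominance rules. It is also standard to build a schedule batch by batch while recording the current time. For example, Lu, Ren, and Liu \cite[Proposition A.3]{LRL26} do so for unbounded batches with a fee per batch, in time $O(n^4)$. Our Lemma~\ref{window} is a ``greedy stays ahead'' argument, in the spirit of the makespan bounds of Graham \cite{Graham66} for list scheduling and of Liu and Yu \cite{LY00} for greedy batching. What we add is the use of such a makespan bound to count the states of an exact DP for flow time.

\subsection{Our Contributions}

Our main contribution is a short, self-contained proof of the following theorem.

\begin{thm}[{\cite[Theorem 1]{DKZ22}}]\label{main}
For unit jobs with agreeable deadlines, a dynamic program using $O(B\cdot k\cdot n)$ time and $O(k\cdot n)$ space returns an optimal schedule or certifies that the instance is infeasible.
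\end{thm}

The same DP works for every job length, and improves Theorem 2 of \cite{DKZ22}.

\begin{thm}\label{uniform}
For jobs of integer length $p$ with agreeable deadlines, a dynamic program using $O(B\cdot k\cdot n\cdot\min\{p,n\})$ time and $O(k\cdot n\cdot\min\{p,n\})$ space returns an optimal schedule or certifies that the instance is infeasible.
\end{thm}

As in \cite{DKZ22}, an arithmetic operation takes unit time and a number takes unit space. The table compares the bounds for agreeable deadlines.

\begin{center}
\small
\begin{tabular}{|l||l|l|}
\hline
 & \cite{DKZ22} & this paper\\
\hline\hline
unit, time & $O(B\cdot k\cdot n)$ & $O(B\cdot k\cdot n)$\\
unit, space & $O(k\cdot n)$ & $O(k\cdot n)$\\
\hline
uniform, time & $O(B\cdot k\cdot n^5)$ & $O(B\cdot k\cdot n\cdot\min\{p,n\})$\\
uniform, space & $O(k\cdot n^3)$ & $O(k\cdot n\cdot\min\{p,n\})$\\
\hline
\end{tabular}
\end{center}

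The proof is shorter because it establishes less about optimal schedules. Most of the work in \cite{DKZ22} goes into finding the exact start time of the last batch. For Theorem~\ref{main}, narrowing this time down to two values is just as good, and we do not even need to know what they are. This weaker fact holds for all schedules that obey two local rules, and its proof mentions neither flow time nor the budget. We therefore need no modified instance, no extraneous case, and no comparison between optima of subproblems. Of the earlier structural argument, only the swap of two jobs and the left shift of one batch remain, and both are proved in Lemma~\ref{prompt}.

\section{Unit jobs, agreeable deadlines}\label{sec:unit}

In this section we prove Theorem~\ref{main}. We keep $p$ in the notation until the final count of states, so that Section~\ref{sec:uniform} can reuse the argument.

Number the jobs by release time, breaking ties by deadline. Since deadlines are agreeable,
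\[
r_1\le\cdots\le r_n\qquad\text{and}\qquad d_1\le\cdots\le d_n .
\]
(Sorting fits within our time bounds, because an instance with $n>B\cdot k$ can be rejected at once.) We use the conventions $t_0=-\infty$ and $r_{n+1}=+\infty$.

A schedule $t$ for $[j]$ is \emph{ordered} if $t_1\le\cdots\le t_j$. Each of its batches is then an interval of jobs $[b+1,c]$. We call $t$ \emph{prompt} if it is ordered and every batch $[b+1,c]$ satisfies
\begin{gather}
t_c=\max\{r_c,\ t_b+p\}, \tag{P1}\label{P1}\\
c-b=B\quad\text{or}\quad t_c<r_{c+1}. \tag{P2}\label{P2}
\end{gather}
In words, a batch starts as soon as its jobs and the machine are ready, and it leaves a released job behind only if it is full.

\begin{lemma}\label{prompt}
Every feasible instance of uniform jobs with agreeable deadlines has a prompt optimal schedule.
\end{lemma}

\begin{proof}
Let $t$ be the lexicographically smallest optimal schedule. If $t_i>t_{i+1}$ for some $i$, then
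\[
r_i\le r_{i+1}\le t_{i+1}<t_i\le d_i-p\le d_{i+1}-p,
\]
so swapping these two start times gives a lexicographically smaller optimal schedule. Hence $t$ is ordered.

If a batch $[b+1,c]$ violates \eqref{P1}, then $t_c>\max\{r_c,t_b+p\}$, and we can start the batch at this earlier time. If it violates \eqref{P2}, then it has room for job $c+1$, which is already released, and we can move that job into it. Either change lowers the flow time without adding a batch, contradicting optimality.
\end{proof}

The next lemma is the key step. The two schedules in it may have different numbers of batches.

\begin{lemma}\label{window}
Let $j\in[n]$. If $t$ and $u$ are prompt schedules for $[j]$, then $|t_j-u_j|\le p$.
\end{lemma}

\begin{proof}
We show from left to right that every batch $[b+1,c]$ of $t$ satisfies
\[
t_b\le u_{b+1}.
\]
This holds for the first batch, as $t_0=-\infty$. Suppose it holds for a batch $[b+1,c]$ with $c<j$. For the next batch we need $t_c\le u_{c+1}$.

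If $c-b<B$, then \eqref{P2} gives $t_c<r_{c+1}\le u_{c+1}$.

If $c-b=B$, then the $B+1$ jobs $b+1,\ldots,c+1$ do not fit in one batch of the ordered schedule $u$, so $u_{c+1}\ge u_{b+1}+p\ge t_b+p$. Also $u_{c+1}\ge r_{c+1}\ge r_c$, so \eqref{P1} gives $t_c\le u_{c+1}$.

For the last batch $[b+1,j]$ of $t$ we now have $t_b\le u_{b+1}\le u_j$, and hence $t_j=\max\{r_j,t_b+p\}\le u_j+p$. By symmetry, $u_j\le t_j+p$.
\end{proof}

The difference can equal $p$. With $p=1$, $B=2$, release times $(0,1,1)$, and all deadlines equal to $3$, both $(0,1,1)$ and $(1,1,2)$ are prompt schedules.

It remains to search through the prompt schedules one batch at a time.

\begin{proof}[Proof of Theorem~\ref{main}]
A \emph{state} $(\alpha,b,s)$ records that jobs $[b]$ have been scheduled in $\alpha$ batches, the last of which starts at time $s$. The initial state is $(0,0,-\infty)$. From a state $(\alpha,b,s)$ with $\alpha<k$, for each $c$ with $b<c\le\min\{b+B,n\}$, put $s'=\max\{r_c,s+p\}$ and allow the transition
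\[
(\alpha,b,s)\longrightarrow(\alpha+1,c,s')\qquad\text{of cost }(c-b)\cdot s',
\]
provided that
\[
s'+p\le d_{b+1}\qquad\text{and}\qquad\big(c-b=B\ \text{ or }\ s'<r_{c+1}\big).
\]

This transition appends the batch $[b+1,c]$ at time $s'$. The choice of $s'$ is \eqref{P1}, and it ensures that the jobs are released and the machine is free. The first condition says that all of these jobs meet their deadlines, and the second is \eqref{P2}. Thus, for $1\le\alpha\le k$, the paths from the initial state to $(\alpha,j,s)$ correspond exactly to the prompt schedules $t$ for $[j]$ with $\alpha$ batches and $t_j=s$. The cost of the path is $\sum_{i\le j}t_i$, which for $j=n$ differs from the flow time by a constant. By Lemma~\ref{prompt}, the instance is feasible if and only if a state with $j=n$ is reachable, and a cheapest path among those ending in such states gives an optimal schedule.

The DP generates the reachable states in order of increasing $\alpha$, keeping for each one its least cost and a pointer to a predecessor that attains this cost. It then reads off an optimal schedule by following the pointers. If no state with $j=n$ was reached, the set of reached states certifies infeasibility.

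Now let $p=1$. By Lemma~\ref{window}, at most two states $(\alpha,j,s)$ are reachable for each pair $(\alpha,j)$. We store them in cell $(\alpha,j)$ of an array, so that a state can be found or inserted in constant time. There are $O(k\cdot n)$ states, with at most $B$ transitions to try from each. The DP therefore uses $O(B\cdot k\cdot n)$ time and $O(k\cdot n)$ space.
\end{proof}

\section{Uniform jobs, agreeable deadlines}\label{sec:uniform}

Only the last paragraph of the previous proof used $p=1$, so for uniform jobs we just have to count the states again.

\begin{proof}[Proof of Theorem~\ref{uniform}]
Run the same DP. Suppose the release times fall into $q\le\min\{p,n\}$ residue classes modulo $p$. Label these classes $1,\ldots,q$ and record the label of each $r_i$. Comparing each residue with those already seen does this in $O(n\cdot q)$ time.

A transition sets $s'$ to $r_c$ or to $s+p$, and a transition from the initial state sets it to $r_c$. Hence $s'$ always lies in one of the $q$ classes, and it inherits its label from $r_c$ or $s$ in constant time. By Lemma~\ref{window}, the times $s$ that are reachable for a given pair $(\alpha,j)$ with $j\ge1$ lie in a closed interval of length $p$, which contains at most two members of each class.

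We can therefore store the non-initial states in an array indexed by $\alpha$, $j$, and the label of $s$, with at most two states per cell. Each transition again takes constant time, so the DP uses $O(B\cdot k\cdot n\cdot q)$ time and $O(k\cdot n\cdot q)$ space.
\end{proof}

\section{Conclusion and Future Work}

For uniform jobs with agreeable deadlines, some optimal schedule is prompt, and all prompt schedules for the same prefix of jobs end within $p$ of each other. These two facts give the $O(B\cdot k\cdot n)$ bound for unit jobs, and the same DP takes $O(B\cdot k\cdot n^2)$ time for every job length.

We have not treated the two further settings of \cite{DKZ22}, in which deadlines are not agreeable or only a given number of jobs must be completed. In the first, the swap in Lemma~\ref{prompt} can violate a deadline. In the second, two partial schedules may contain different jobs, so Lemma~\ref{window} does not apply. It would be interesting to know whether a similar comparison of schedules can reduce the number of states in either setting.

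\end{document}
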